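# A Short Proof of Global Convergence for a Nonmonotone Trust-Region Method for Constrained Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Galli, Kanzow and Sciandrone proved that every accumulation point of their nonmonotone trust-region method for $F(x)=0$, $x\in\Omega$, is a stationary point of $\frac12\|F\|^2$ on $\Omega$. We give a short, self-contained proof. Convexity of the distance to $\Omega$ yields descent for the projected gradient step, and a single potential accounts for the nonmonotonicity. The proof assumes only that $F$ is continuously differentiable and that $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. The reference point of the acceptance test may be the current iterate or any earlier one.

**Keywords** Trust-region algorithm · Nonmonotone strategy · Constrained equations · Global convergence · Generalized Nash equilibrium problem

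## 1 Introduction

The purpose of this note is to simplify the global convergence proof for the trust-region method of Galli, Kanzow and Sciandrone [5]. That method is designed for smooth equations over a closed convex set, in particular for those arising from generalized Nash equilibrium problems (GNEPs). It combines the steps of Tong and Qi [11] with a nonmonotone acceptance test modelled on that of Toint [10]; see also [3, Section 10.1]. The main theorem of [5] says that all accumulation points of the iterates are stationary for the least-squares merit function.

The proof in [5] has three technical parts. The first is a descent estimate taken from Qi, Tong and Li [9], which relies on a separate monotonicity theorem for projections [1,2]. The second, also adapted from [9], shows that small radii are accepted, using Lipschitz estimates and a series of explicit constants. The third bounds the sum of the predicted reductions by tracing each iterate back through a chain of predecessors and estimating the pieces of a telescoping sum case by case.

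We keep this standard outline and replace the arguments.

- Convexity of the distance function shows that, at a nonstationary point, the projected gradient step is a gradient step with relative error less than one. Descent then follows from the Cauchy–Schwarz inequality, without the monotonicity theorem.
- Acceptance of small radii follows from one first-order expansion, without Lipschitz constants.
- Add the accumulated predicted reductions, suitably weighted, to the merit function. The acceptance test then says precisely that the new value of this potential does not exceed the current value or the reference value. No chain has to be constructed.

The resulting proof covers every continuously differentiable map and every nonempty closed convex set, with no bound on the age of the reference iterate.

Several of these ideas have precedents. The bound on the sum of predicted reductions goes back to [10], and Ulbrich [12] proves a bound of this type by induction for a different acceptance rule. Comparing a projected or proximal step with the points of a feasible segment is a familiar device, see Nesterov [8]. Our descent constant is related to Fukushima's regularized gap function [4], whose dependence on the step size is used in [7]. For nonmonotone line searches in unconstrained problems, a simplified analysis was given by Grapiglia and Sachs [6]. None of these results is needed below.

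Section 2 describes the method and states two facts about its trial steps, which are proved in Appendix A. Section 3 establishes global convergence, Section 4 specializes it to GNEPs, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $F'$ is the Jacobian of $F$. For a nonempty closed convex set $\Omega$, we write $P_\Omega(z)$ for the unique point of $\Omega$ nearest to $z$, and $\operatorname{dist}(z,\Omega)=\|P_\Omega(z)-z\|$. We use the elementary facts that $P_\Omega$ is nonexpansive and that $\operatorname{dist}(\cdot,\Omega)$ is continuous and convex.

## 2 Trust-Region Methods

The problem is to solve $F(x)=0$, $x\in\Omega$, under the following standing hypothesis.

**Assumption 1** The map $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex.

Let $\Psi:=\frac12\|F\|^2$. A point $x\in\Omega$ is *stationary* if $\nabla\Psi(x)^T(y-x)\ge0$ for all $y\in\Omega$, or equivalently if $P_\Omega(x-\nabla\Psi(x))=x$.

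### 2.1 The Monotone Trust-Region Method

Fix parameters $0<\alpha_1<1<\alpha_2$, $0<\rho_1<\rho_2<1$, $\eta,\sigma\in(0,1)$, $C>0$ and $0<\Delta_{\min}<\Delta_{\max}$. At a nonstationary $x\in\Omega$ we have $\nabla\Psi(x)=F'(x)^TF(x)\neq0$, hence $\Psi(x)>0$ and

$$
\gamma(x):=\min\left\{1,\ \frac{\Delta_{\max}}{\|\nabla\Psi(x)\|},\ \frac{\eta\Psi(x)}{\|\nabla\Psi(x)\|^2}\right\}>0 .
$$

At an iterate $x_k$, put $g_k:=\nabla\Psi(x_k)$ and

$$
m_k(d):=\tfrac12\|F(x_k)+F'(x_k)d\|^2-\Psi(x_k)=g_k^Td+\tfrac12\|F'(x_k)d\|^2. \tag{1}
$$

The following is Algorithm 1 of [5], where $s_k,v_k,d_k$ are denoted by $\bar d_k^G,\bar d_k^{tr},\bar d_k$.

**Algorithm 1**

**(S.0)** Take $x_0\in\Omega$, $\Delta_0>0$ and $k:=0$.

**(S.1)** Stop if $x_k$ is stationary. Otherwise replace $\Delta_k$ by the nearest number in $[\Delta_{\min},\Delta_{\max}]$, and put $\Delta:=\Delta_k$.

**(S.2)** With $\tau:=\gamma(x_k)\Delta/\Delta_{\max}$, put $s_k(\Delta):=P_\Omega(x_k-\tau g_k)-x_k$.

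**(S.3)** Let $u$ minimize $m_k(u)+\frac C2\|F(x_k)\|\,\|u\|^2$ subject to $\|u\|\le\Delta$, and put $v_k(\Delta):=P_\Omega(x_k+u)-x_k$.

**(S.4)** Let $d_k(\Delta)$ minimize $m_k$ on the segment joining $s_k(\Delta)$ and $v_k(\Delta)$.

**(S.5)** Put $\mathit{Ared}_k(\Delta):=\Psi(x_k+d_k(\Delta))-\Psi(x_k)$ and $\mathit{Pred}_k(\Delta):=m_k(d_k(\Delta))$. The radius $\Delta$ is *accepted* if

$$
-\mathit{Pred}_k(\Delta)\ \ge\ -\sigma\, g_k^Ts_k(\Delta) \tag{2}
$$

and the ratio $\hat r_k$, specified below, satisfies $\hat r_k\ge\rho_1$.

- If $\Delta$ is rejected, replace it by $\alpha_1\Delta$ and return to (S.2).
- If $\Delta$ is accepted, put $\Delta_k^*:=\Delta$ and $x_{k+1}:=x_k+d_k(\Delta)$. Put $\Delta_{k+1}:=\alpha_2\Delta$ if $\hat r_k\ge\rho_2$, and $\Delta_{k+1}:=\Delta$ otherwise. Increase $k$ by one and return to (S.1).

The monotone method uses $\hat r_k=\mathit{Ared}_k(\Delta)/\mathit{Pred}_k(\Delta)$. In either version of the method, $\hat r_k$ is evaluated only when (2) holds. All trial radii lie in $(0,\Delta_{\max}]$, and all iterates lie in $\Omega$ by convexity.

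For nonstationary $x\in\Omega$ and $g=\nabla\Psi(x)$, define

$$
\kappa(x):=\frac{\gamma(x)\|g\|}{\Delta_{\max}}\Big(\|g\|-\operatorname{dist}(x-g,\Omega)\Big).
$$

This function is continuous on the set of nonstationary points. It is positive there, because $x$ is a point of $\Omega$ at distance $\|g\|$ from $x-g$, but is not the nearest one.

The next two results concern a single trial step from a nonstationary point $x_k\in\Omega$. They do not depend on the choice of $\hat r_k$. Their proofs are in Appendix A.

**Lemma 1** *For all $\Delta\in(0,\Delta_{\max}]$, we have $-g_k^Ts_k(\Delta)\ge\kappa(x_k)\Delta$.*

In particular, (2) implies $\mathit{Pred}_k(\Delta)<0$, and every accepted step satisfies

$$
p_k:=-\mathit{Pred}_k(\Delta_k^*)\ \ge\ \sigma\kappa(x_k)\Delta_k^*\ >\ 0. \tag{3}
$$

**Proposition 1** *For every nonstationary $x^*\in\Omega$ there is a $\delta\in(0,\Delta_{\max}]$ such that (2) and $\mathit{Ared}_k(\Delta)/\mathit{Pred}_k(\Delta)\ge\rho_1$ hold whenever $\|x_k-x^*\|\le\delta$ and $0<\Delta\le\delta$.*

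### 2.2 The Nonmonotone Trust-Region Method

For $0\le j\le k$, compare the actual and predicted progress made since $x_j$:

$$
R_{k,j}(\Delta):=\frac{\Psi(x_j)-\Psi(x_k+d_k(\Delta))}{\sum_{i=j}^{k-1}p_i-\mathit{Pred}_k(\Delta)} .
$$

The denominator is positive when (2) holds, and $R_{k,k}=\mathit{Ared}_k/\mathit{Pred}_k$. The nonmonotone method selects a reference index $r(k)\in\{0,\dots,k\}$ and uses

$$
\hat r_k:=\max\{R_{k,k}(\Delta),\,R_{k,r(k)}(\Delta)\}. \tag{4}
$$

In [5], a memory length $W$ is fixed, and $r(k)$ is the last index maximizing $\Psi(x_i)$ over $\max\{0,k-W\}\le i\le k$. With that choice, (4) is formula (15) of [5]. We allow any choice of $r(k)$. Taking $r(k)=k$ gives the monotone method.

## 3 Global Convergence

The nonmonotonicity is dealt with entirely in the following lemma.

**Lemma 2** *If Algorithm 1 with the ratio (4) generates an infinite sequence, then $\sum_{k=0}^\infty p_k\le\Psi(x_0)/\rho_1$.*

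*Proof* Put

$$
V_k:=\Psi(x_k)+\rho_1\sum_{i=0}^{k-1}p_i .
$$

Since $\Delta_k^*$ is accepted, $R_{k,j}(\Delta_k^*)\ge\rho_1$ for some $j\le k$. Multiplied by its positive denominator $p_j+\dots+p_k$, this inequality reads $V_{k+1}\le V_j$. By induction, $V_k\le V_0=\Psi(x_0)$ for all $k$. The claim follows because $\Psi\ge0$. □

The next result contains Theorem 1 of [5].

**Theorem 1** *Let Assumption 1 hold, and run Algorithm 1 with the ratio (4) and arbitrary indices $r(k)\in\{0,\dots,k\}$. Then every inner loop is finite. Either the algorithm stops at a stationary point, or it generates an infinite sequence $\{x_k\}$ all of whose accumulation points are stationary.*

*Proof* Since $\hat r_k\ge \mathit{Ared}_k/\mathit{Pred}_k$, the radii described in Proposition 1 are accepted. Applying this with $x^*=x_k$ shows that every inner loop is finite.

Suppose that a subsequence $\{x_k\}_{k\in K}$ converges to a nonstationary point $x^*\in\Omega$, and take $\delta$ from Proposition 1. For large $k\in K$, the inner loop starts with a radius of at least $\Delta_{\min}$ and rejects only radii greater than $\delta$. Hence $\Delta_k^*\ge\min\{\Delta_{\min},\alpha_1\delta\}$, and (3) gives

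$$
\liminf_{k\in K,\ k\to\infty}p_k\ \ge\ \sigma\kappa(x^*)\min\{\Delta_{\min},\alpha_1\delta\}\ >\ 0 .
$$

This contradicts Lemma 2. □

## 4 Application to Generalized Nash Equilibrium Problems

In a GNEP, each player $\nu=1,\dots,N$ minimizes a function $\theta_\nu(z)$ over a block $z^\nu$ of the vector $z$, subject to $h^\nu(z)\le0$. An equilibrium is a vector $z$ that solves all these problems simultaneously.

Let $h$, $\lambda$ and $H(z,\lambda)$ be obtained by stacking the constraints $h^\nu$, the multipliers $\lambda^\nu$ and the gradients $\nabla_{z^\nu}\big(\theta_\nu+(\lambda^\nu)^Th^\nu\big)$, respectively. With slack variables $w$ and the componentwise product $\circ$, the reformulation used in [5] is

$$
F(z,\lambda,w):=\begin{pmatrix}H(z,\lambda)\\ h(z)+w\\ w\circ\lambda\end{pmatrix},\qquad
\Omega:=\{(z,\lambda,w):\lambda\ge0,\ w\ge0\}. \tag{5}
$$

**Corollary 1** *Let all $\theta_\nu$ and $h^\nu$ be twice continuously differentiable. Then every accumulation point $x^*=(z^*,\lambda^*,w^*)$ of Algorithm 1 with the ratio (4), applied to (5), is stationary. If, in addition, $F(x^*)=0$ and, for each $\nu$, the function $\theta_\nu$ and the components of $h^\nu$ are convex in $z^\nu$, then $z^*$ is an equilibrium.*

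*Proof* Assumption 1 holds, so Theorem 1 applies. The zeros of $F$ in $\Omega$ satisfy the KKT conditions of every player, and these are sufficient for optimality in a convex problem. □

## 5 Conclusions

The global convergence theorem of [5] follows from the convexity of the distance function, a first-order expansion and the inequality $V_{k+1}\le\max\{V_k,V_{r(k)}\}$. The proof does not use Lipschitz continuity of $F'$, solvability of the equation, an error bound or a finite memory length. From the trust-region subproblem it uses only $\|u\|\le\Delta$, so it also applies when that subproblem is solved inexactly. The local rate of convergence is a separate question, treated in [5,11] under further assumptions, and is not addressed here.

## A Proofs of Lemma 1 and Proposition 1

We write $x,g,m,s,v,d$ for $x_k,g_k,m_k,s_k(\Delta),v_k(\Delta),d_k(\Delta)$.

**Proof of Lemma 1.** The step size $\tau=\gamma(x)\Delta/\Delta_{\max}$ lies in $(0,1]$. The function $\operatorname{dist}(\cdot,\Omega)$ is convex and vanishes at $x$, so

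$$
\|s+\tau g\|=\operatorname{dist}(x-\tau g,\Omega)\le\tau\operatorname{dist}(x-g,\Omega).
$$

By the Cauchy–Schwarz inequality,

$$
-g^Ts=\tau\|g\|^2-g^T(s+\tau g)\ge\tau\|g\|\big(\|g\|-\operatorname{dist}(x-g,\Omega)\big)=\kappa(x)\Delta. \qquad\square
$$

**Proof of Proposition 1.** Since $P_\Omega$ is nonexpansive and fixes $x$, we have $\|s\|\le\tau\|g\|\le\Delta$ and $\|v\|\le\|u\|\le\Delta$. Hence $\|d\|\le\Delta$.

Let $(x,\Delta)\to(x^*,0)$. By (1), (S.4) and the mean value theorem, for some $\xi$ between $x$ and $x+d$,

$$
\begin{aligned}
\mathit{Pred}&=m(d)\le m(s)=g^Ts+O(\Delta^2),\\
\mathit{Ared}-\mathit{Pred}&=\big(\nabla\Psi(\xi)-\nabla\Psi(x)\big)^Td-\tfrac12\|F'(x)d\|^2=o(\Delta).
\end{aligned}
$$

Here we used that $F'$ is bounded near $x^*$, that $\nabla\Psi$ is continuous, and that both $x$ and $\xi$ tend to $x^*$. The remainders are uniform over the choices in (S.3) and (S.4).

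By Lemma 1, $-g^Ts\ge\kappa(x)\Delta$, where $\kappa(x)\to\kappa(x^*)>0$. Both remainders are therefore $o(-g^Ts)$. The first line gives $-\mathit{Pred}\ge(1-o(1))(-g^Ts)$, and the second then gives $\mathit{Ared}/\mathit{Pred}\to1$. Since $\sigma<1$ and $\rho_1<1$, both required inequalities hold once $(x,\Delta)$ is close enough to $(x^*,0)$. □
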